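# The Relevance-Complexity Region of Scalable Information Bottleneck Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scalable information bottleneck describes an observation in $T$ stages that reveal more and more about a hidden label. Its relevance-complexity region has a single-letter characterization, but the known iterative methods work on tables of size exponential in $T$. We prove that evaluating the region is PSPACE-complete, even when the source is given as a full table and only inverse-polynomial accuracy is required. We then show, unconditionally, that nearly optimal representations can need exponentially many letters. Unless PSPACE = AM, they cannot always be generated by circuits of polynomial size either. Finally, we prove PSPACE-completeness when relevance is measured by classification accuracy. This covers classical successive refinement with one distortion matrix, whose single-stage version is a small convex program.

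## I. Introduction

The information bottleneck (IB) method [2] compresses an observation $Y$ into a representation that stays informative about a label $X$. In the scalable version of Mahvari, Kobayashi and Zaidi [1], the encoder sends $T$ descriptions, and every prefix must meet its own complexity and relevance constraints. They gave a single-letter region, evaluated it for binary symmetric and scalar Gaussian sources, and proposed a Blahut-Arimoto type iteration for general discrete sources.

In their two examples the stages do not conflict, so $T$ stages are no harder than one. In general they do conflict, and the iteration stores the whole table $p(u_1,\dots,u_T|y)$. We ask whether a better formula, algorithm or parametrization can avoid this exponential cost, and obtain three results.

- Evaluating the region is PSPACE-complete (Theorem 1). Unless NP = PSPACE, achievability does not even have efficiently checkable certificates.
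- Nearly optimal encoders can need $2^{\Omega(T)}$ letters although $|\mathcal Y|=O(T)$ (Theorem 7). Unless PSPACE = AM, they can also need circuits of superpolynomial size (Corollary 8).
- The completeness and cardinality results also hold for classification error, and hence for classical successive refinement (Theorem 9).

Successive refinement was characterized in [3], [4], and its geometry for the IB is studied in [11]. Tuncel and Rose [5] gave a convergent algorithm for any number of layers and observed that checking a tentative solution is impractical. Kostina and Tuncel [6] obtained a convergence rate for two layers. The closest hardness results concern one stage. Mumey and Gedeon [7] proved NP-completeness of optimal mutual information quantization, and Bruno and Vaccaro [8] proved NP-hardness of the IB itself. For one stage, $|\mathcal Y|+1$ letters suffice [9], and the tight bound is given in [10]. We know of no earlier hardness result that reflects the number of stages.

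Our reduction has to make a single source, with at most $\ln|\mathcal Y|$ nats to reveal, generate and remember polynomially many random and chosen bits. It uses the posterior viewpoint of [9], games against nature [12], [13], standard quadratic penalties for gates [14], and the critical point of the mean-field Potts model [15].

We use the following notation. Logarithms are natural, $[T]=\{1,\dots,T\}$, $U^t=(U_1,\dots,U_t)$, and $\|\cdot\|$ is the $\ell_1$ norm. We put $\varphi(u)=u\ln u$, $D(u\|v)=u\ln(u/v)-u+v$ and $D(u)=D(u\|1)$. Relative entropy is denoted by KL. We write $f\simeq g$ when $f-g$ is affine.

## II. Problem Formulation

Let $X$ and $Y$ have finite alphabets, and let $p$ be the law of $Y$. An *encoder* is a kernel $P_{U^T|Y}$ with finite output alphabets of any size, and $X-Y-U^T$ is a Markov chain. By [1, Theorem 1], the relevance-complexity region consists of the tuples for which some encoder satisfies

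$$\sum_{l\le t}R_l\ge I(Y;U^t),\qquad \Delta_t\le I(X;U^t),\qquad t\in[T].\tag{1}$$

The region is convex by time sharing. Its supporting hyperplanes are described by the infimum $\mathcal L^*$, over encoders, of

$$\mathcal L(U^T)=\sum_{t=1}^T\big[\lambda_tI(Y;U^t)-\beta_tI(X;U^t)\big].\tag{2}$$

We consider two problems. Both receive the full rational table $P_{XY}$ and an accuracy $\epsilon$, with $1/\epsilon$ written in unary.

- **Value.** Given $\lambda_t,\beta_t\in[0,1]$ and $v$, distinguish $\mathcal L^*\le v$ from $\mathcal L^*\ge v+\epsilon$.
- **Membership.** Given a symmetric rate $R_1=\dots=R_T=R$ and $\Delta_1,\dots,\Delta_T$, distinguish the case where some encoder satisfies (1) from the case where none satisfies all its inequalities to within $\epsilon$.

Let $\pi_t$ be the law of $Y$ given $U^t$. These posteriors form a martingale with $\pi_0=p$. Conversely, Bayes' rule turns any finite tree of posteriors rooted at $p$, each the average of its children, into an encoder.

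We will use the following continuity fact [16].

**(C)** If two laws of $(X,U)$ are at total variation distance $\alpha$, their conditional entropies $H(X|U)$ differ by $O(\sqrt\alpha\ln|\mathcal X|)$, whatever the alphabet of $U$.

## III. Computational Complexity of $T$-Scalable Information Bottleneck

**Theorem 1.** *Value is PSPACE-complete under polynomial-time many-one reductions. Membership is PSPACE-complete under polynomial-time Turing reductions.*

**Remark 1.** The objective iterated in [1, Section V] charges only the total complexity. It is minimized with all $U_t$ equal, and so reduces to a single-stage problem. Tracing the whole boundary requires all the weights $\lambda_t$.

Here we prove the upper bound and reduce Value to Membership. The hardness of Value is proved in Section IV.

*Proof.* **Step 1: both problems are in PSPACE.** Fix a node in the tree of an encoder, together with the posteriors and subtrees of its children. The posterior of the node and the $2T$ informations in (1) are affine in the probabilities of these children. By Carathéodory's theorem, applied from the root down, $|\mathcal Y|+2T$ children per node suffice.

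By (C), we may round every $P(u_t|u^{t-1},y)$ to polynomially many bits with negligible effect. A nondeterministic machine guesses the rounded tree in depth-first order. It stores only the current path and $2T$ running sums, each to polynomially many bits. Savitch's theorem completes the step.

**Step 2: Value reduces to Membership.** Let $\mathcal K\subset\mathbb R^{2T}$ be the set of $(\bar R,\Delta)$ such that, for some encoder and all $t$,

$$I(Y;U^t)\le\bar R_t\le|\mathcal Y|+2,\qquad -2\le\Delta_t\le I(X;U^t).$$

This set is convex, and compact by Step 1. It contains a known unit ball and has polynomial diameter. A linear function can be minimized over such a set to inverse-polynomial accuracy in polynomial time, given a membership oracle that may err within a suitable inverse-polynomial distance of the boundary [17, Chapter 2].

To answer a query, reject it unless $0\le\bar R_t\le|\mathcal Y|+2$ and $\Delta_t\ge-2$ for all $t$. Since $I(Y;U^t)$ is nondecreasing, we may replace $\bar R_t$ by $\min_{l\ge t}\bar R_l$. Form a Membership instance with $R=\epsilon$ that demands relevance $\Delta_t$ at stage $\lfloor\bar R_t/\epsilon\rfloor+1$, and nothing else. It has polynomially many stages, and it is feasible if the query lies in $\mathcal K$. If it is feasible to within $\epsilon$, the query is within $2\epsilon$ of $\mathcal K$ in every coordinate. ∎

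**Remark 2.** For fixed $T$, Step 1 puts both problems in NP. Also, any encoder can advance each stage to the last one with the same value of $\lfloor 2I(Y;U^t)/\epsilon\rfloor$. This costs at most $\epsilon/2$ in each cumulative rate and leaves $O(1+\epsilon^{-1}\ln|\mathcal Y|)$ distinct stages. For fixed $\epsilon$, Membership is therefore in nondeterministic quasi-polynomial time. So neither $T$ nor $\epsilon$ can plausibly be held constant in the hardness of Membership.

## IV. Hard Sources

We first define a game and then build a source whose optimal encoders play it. The source has a clock that allows one move per stage, and rare letters whose posterior probabilities record the earlier moves.

### A. A Dice Game

In round $t\in[T]$, a player who has seen the past either passes, so that $s_t=0$, or rolls, so that $s_t$ is uniform on $\{1,2,3\}$. Put $r(s)=\mathbf 1\{s\ne0\}$, $r_t=r(s_t)$, and

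$$\xi_b(s)=3\cdot\mathbf 1\{s=b\}-r(s),\qquad b\in[3].$$

Then $\sum_b\xi_b(s)=0$ and $\sum_b\xi_b(s)^2=6r(s)$. Every strategy has $\mathbb E\,\xi_b(s_t)=0$. The payoff is

$$\Pi=\sum_t r_t\Big(c_t-\sum_{i<t}\sum_bk_{t,i,b}\,\xi_b(s_i)\Big),\tag{3}$$

with integer coefficients. Because $\sum_b\xi_b=0$, we may shift them so that all $k_{t,i,b}\ge0$. Let $\mathrm{val}$ be the largest expected payoff. The *size* of the game is $T+\sum|c_t|+\sum k_{t,i,b}$.

**Proposition 2.** *It is PSPACE-hard to distinguish $\mathrm{val}\ge v+1$ from $\mathrm{val}\le v$, for games with coefficients written in unary.*

*Proof.* **Step 1: quadratic payoffs.** Given $i\ne j$ and $q\in\{0,2\}$, append nine rounds indexed by $b,b'\in[3]$. A roll in such a round earns $\xi_b(s_i)+\xi_{b'}(s_j)-q$, and its outcome is never used. Played optimally, these rounds contribute

$$\sum_{b,b'}\big(\xi_b(s_i)+\xi_{b'}(s_j)-q\big)_+=\begin{cases}6r_i+6r_j-4r_ir_j,&q=0,\\2r_ir_j,&q=2.\end{cases}$$

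By scaling these rewards and adjusting $c_i$ and $c_j$, we may add any integer multiple of $4r_ir_j$ to the payoff.

**Step 2: simulating a verifier.** Fix a language in PSPACE. By [13], each input yields in polynomial time a circuit of AND and NOT gates whose input bits are set in order, some by a prover and some by public fair coins. The best acceptance probability is at least $2/3$ for members of the language and at most $1/3$ otherwise. Replace each coin by the parity of logarithmically many independent $\mathrm{Bern}(1/3)$ bits. By backward induction, the bounds $3/5$ and $2/5$ then hold.

Assign one round to each prover bit and each gate, in order, and read its value from $r_t$. A gate with inputs $r,r'$ and output $r''$ has penalty $rr'-2(r+r')r''+3r''$ if it is an AND, and $(r+r''-1)^2$ if it is a NOT. The penalty is zero if the gate is correct and at least one otherwise.

Assign two consecutive rounds $i,j$ to each random bit, with reward

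$$3r_j\xi_1(s_i)=2\xi_1(s_i)+2-\mathrm{pen}_i.\tag{4}$$

This defines $\mathrm{pen}_i$. It vanishes if $r_i=1$ and $r_j=\mathbf 1\{s_i=1\}$, and is at least $2$ otherwise. The circuit reads $r_j$.

Let the payoff be the sum of the rewards (4), plus the output bit, minus the gate penalties. Up to a known constant, its expectation is that of the output bit minus all penalties. That difference is at most zero after any violation. Hence the value is a known constant plus the best acceptance probability. Multiply the payoff by $20$ and apply Step 1. ∎

### B. The Observation and the Clock

Fix a game. We write $O^*(g)$ for a quantity whose absolute value is at most $g$ times a universal polynomial in the size of the game. Let $M$ be an integer, at least a sufficiently large polynomial in this size, and set

$$\sigma=M^{-1},\qquad\theta=M^{-4},\qquad\mu=M^{30},\qquad L=M^{150}.$$

Put $e_t=T+1-t$ and $\Lambda_i=\sum_{t\ge i}e_t$.

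The alphabet of $Y$ consists of *block letters* $(j,b)$ and *memory letters* $m=[j,b]$, for $j\in[T]$ and $b\in[3]$, and one further letter $o$. Let $\bar Y$ be obtained by merging $o$ and all memory letters into one letter $\star$. We take $\bar Y$ uniform on its $N=3T+1$ values, and $P(Y=m\,|\,\bar Y=\star)=1/L$ for each memory letter.

For a posterior $\pi$, let $\omega$ be the induced law of $\bar Y$, and put

$$w=\omega(\star),\qquad z_m=\frac{L\pi(m)}{w},\qquad z_o=\frac{L\pi(o)}{(L-3T)w}.$$

If $w=0$, all these ratios are set to $1$. Note that $wz_m$ is linear in $\pi$. The chain rule gives

$$L\,\mathrm{KL}(\pi\|p)=L\big(\ln N-H(\omega)\big)+w\sum_mD(z_m)+w(L-3T)D(z_o).\tag{5}$$

Let $A_j$ consist of $\star$ and the blocks $j,\dots,T$, and let $N_j=|A_j|$. Let $\omega^{(j)}$ be the law obtained from $\omega$ by merging $A_{j+1}$ into one letter, so that $\omega^{(T)}=\omega$. The clock is the function

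$$C(\omega)=-\sum_{j=1}^TH(\omega^{(j)})-\tfrac12\varphi(w).$$

At stage $t$, the point masses on blocks $1,\dots,t-1$ are called *dead vertices*. The *triangle* is the set of $\omega$ supported on $A_t$ that give mass $1/N_t$ to every letter of $A_{t+1}$. It contains four points $\omega^{t,s}$, $s\in\{0,1,2,3\}$, defined by

$$\omega^{t,s}(t,b)=\frac{1+\xi_b(s)/2}{N_t}.$$

Let $Z_t'$ consist of the dead vertices and the triangle. Let $Z_t$ consist of the dead vertices and these four points.

**Proposition 3.** *There is a function $g_t\simeq-e_tH-C$ that vanishes on $Z_t'$ and satisfies $\mathrm{dist}(\omega,Z_t')^2\le O(N^2)\,g_t(\omega)$.*

*Proof.* Put $\rho=\omega(A_t)$ and $\Gamma_j=\omega(A_j)\,\mathrm{KL}\big(\omega(\cdot|A_j)\,\|\,\mathrm{unif}\big)$. We have $H(\omega^{(j)})-H(\omega)\simeq\Gamma_{j+1}$ and $\varphi(w)\simeq D(w\|\rho/N_t)+w\ln\rho$. Hence we may take

$$g_t=\sum_{j<t}H(\omega^{(j)})+\sum_{j=t+1}^{T+1}\Gamma_j+\tfrac12D(w\|\rho/N_t)+\tfrac12w\ln\rho .$$

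Every term vanishes on $Z_t'$. Since $w\ln\rho\ge\rho\ln\rho\ge-H(\omega^{(t-1)})$,

$$2g_t\ge H(\omega^{(t-1)})+\Gamma_{t+1}+D(w\|\rho/N_t).$$

We may assume $g_t\le1$. Some atom of $\omega^{(t-1)}$ has mass at least $1-2g_t$. If it is a letter of blocks $1,\dots,t-1$, then $\omega$ is within $4g_t$ of a dead vertex.

Otherwise $\rho\ge1-2g_t$. Pinsker's inequality gives $|\omega(y)-w|=O(\sqrt{g_t})$ for $y\in A_{t+1}$. Since $\varphi''\ge1$ on $(0,1]$, we also have $|w-\rho/N_t|=O(\sqrt{g_t})$. Thus $\omega$ is within $O(N\sqrt{g_t})$ of the triangle. ∎

### C. Simulating the Game

For a memory letter $m=[i,b]$, define

$$h_{t,m}(s)=\begin{cases}0,&t<i,\\ \theta\,\xi_b(s),&t=i,\\ -\theta\sigma\Lambda_ik_{t,i,b}\,r(s),&t>i.\end{cases}$$

The second case will write the $i$th roll into $z_m$, and the third will read it. Put $v_t=3\theta^2/\Lambda_t-\theta^2\sigma c_t$ and

$$J_t^\gamma(s,z)=\sum_m\Big[(1-\gamma)e_tD(z_m)-h_{t,m}(s)(z_m-1)\Big]+v_tr(s).$$

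We say that a function $G(\pi)$ *implements the game* if there are $0\le\gamma=O^*(M^{-2})$ and functions $F_t\simeq Le_t\mathrm{KL}(\cdot\|p)-G$, $t\in[T]$, with the following two properties.

**(A)** For every $\pi$ there are $s$ and a point $a$, either $\omega^{t,s}$ or a dead vertex, such that
$$F_t(\pi)\ge\|\omega-a\|^2+wJ_t^\gamma(s,z)-O^*(M^{-10}).$$

**(B)** If $\omega$ is $\omega^{t,s}$ or a dead vertex, $z_o=1$, and all $|z_m-1|\le2\theta$, then
$$F_t(\pi)\le wJ_t^0(s,z)+O^*(M^{-10}).$$

The *cost* of an encoder is $\sum_t\mathbb EF_t(\pi_t)$. Let $Q$ denote probability conditioned on $\bar Y=\star$, and let $\delta=\theta^2\sigma/N=M^{-9}/N$.

**Proposition 4.** *Suppose that $G$ implements the game.*

1. *The infimum of the cost is $-\delta\,(\mathrm{val}+O^*(1/M))$.*
2. *For an encoder whose cost is within $\delta$ of the infimum, there are functions $s_t$ of $\pi_t$ and a randomized strategy with the following properties. The $Q$-law of $s^T$ is within total variation $O^*(1/M)$ of the law of the strategy's play. The strategy has expected payoff at least $-\mathrm{cost}/\delta-O^*(1/M)$.*

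*Proof.* For any function $f$ of $U^t$,

$$\mathbb E[w_tf]=\tfrac1N\mathbb E_Qf,\qquad\mathbb E[w_tf\,|\,U^{t-1}]=w_{t-1}\mathbb E_Q[f\,|\,U^{t-1}].\tag{6}$$

Given $s^T$ and $m=[i,b]$, put $K_m=\sum_{t>i}k_{t,i,b}r_t$ and

$$\eta_m=\sum_th_{t,m}(s_t)=\theta\big(\xi_b(s_i)-\sigma\Lambda_iK_m\big).$$

The choice of $v_t$ gives the identity

$$\sum_{m=[i,b]}\Big[-\frac{\theta^2\xi_b(s_i)^2}{2\Lambda_i}+\theta^2\sigma\,\xi_b(s_i)K_m\Big]+\sum_tv_tr_t=-\theta^2\sigma\,\Pi.\tag{7}$$

**Step 1: from strategies to encoders.** Fix an optimal strategy. At stage $t$, first reveal $Y$ if it lies in block $t-1$. The resulting dead vertices are never split again. On the remaining branch, $\omega=\omega^{t,0}$ and $z$ is unchanged.

If the strategy passes, send nothing more. If it rolls, split the posterior into three equiprobable posteriors indexed by $s\in[3]$, with

$$\omega=\omega^{t,s},\qquad z_{[t,b]}=1+\theta\xi_b(s)/\Lambda_t,$$

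and all other ratios unchanged. These posteriors share the same $w$, have $z_o=1$, and average to their parent. They are also equiprobable under $Q$.

The total contribution of $m=[i,b]$ to $\sum_tJ_t^0$ is $\Lambda_iD(z_m)-\eta_m(z_m-1)$. This equals the bracket in (7) up to $O(\theta^3)$. By (B) and (6), the cost is at most $-\delta\,\mathrm{val}+O^*(M^{-10})$.

**Step 2: the memory cost of an arbitrary encoder.** We use the convex duality bound

$$cD(u\|v)-h(u-v)\ge-cv\big(e^{h/c}-1-h/c\big)\ge-\frac{vh^2}{2c}\Big(1+\frac{|h|}{c}\Big),\qquad|h|\le c.\tag{8}$$

Choose $s_t$ and $a_t$ for $\pi_t$ as in (A), and let $d_t=\|\omega_t-a_t\|$. Fix $m=[i,b]$. The process $z_t=L\,Q(Y=m\,|\,U^t)$ is a $Q$-martingale of mean one. Therefore, for $t\ge i$,

$$\mathbb E_QD(z_t)=\mathbb E_QD(z_i)+\mathbb E_QD(z_t\|z_i).$$

Discard the nonnegative terms with $t<i$. The contribution of $m$ to $\mathbb E_Q\sum_tJ_t^\gamma$ is then at least

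$$\mathbb E_Q\big[(1-\gamma)\Lambda_iD(z_i)-\eta_m(z_i-1)\big]+\sum_{t>i}\mathbb E_Q\big[(1-\gamma)e_tD(z_t\|z_i)-h_{t,m}(s_t)(z_t-z_i)\big].$$

Applying (8) pointwise to each bracket bounds this below by

$$-\frac{\mathbb E_Q\,\eta_m^2}{2\Lambda_i}-O^*\big(\theta^2(\gamma+\theta+\sigma^2)\big).$$

Moreover, $-\eta_m^2/(2\Lambda_i)$ equals the bracket in (7) up to $O^*(\theta^2\sigma^2)$. With $\bar d^{\,2}=\sum_t\mathbb Ed_t^2$, we obtain

$$\mathrm{cost}\ge\bar d^{\,2}-\delta\,\mathbb E_Q\Pi-O^*(M^{-10}).\tag{9}$$

**Step 3: the dice are nearly fair.** For $b,b'\in[3]$,

$$\omega_t(t,b)-\omega_t(t,b')=\tfrac32w_t\big(\mathbf 1\{s_t=b\}-\mathbf 1\{s_t=b'\}\big)+O(d_t),$$

because the identity is exact at $a_t$. Similarly, $\omega_{t-1}(t,b)-\omega_{t-1}(t,b')=O(d_{t-1})$, where $d_0=0$. The martingale property and (6) give

$$\mathbb E_Q\big|Q(s_t=b\,|\,U^{t-1})-Q(s_t=b'\,|\,U^{t-1})\big|\le O(N)\,\mathbb E[d_{t-1}+d_t].$$

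By Jensen's inequality, the same bound holds when we condition on $s^{t-1}$ instead.

Consider the strategy that rolls in round $t$ with probability $Q(s_t\ne0\,|\,s^{t-1})$, and passes after histories of probability zero. Coupling round by round shows that its play is within total variation $O^*(\bar d)$ of the $Q$-law of $s^T$. Thus $\mathbb E_Q\Pi\le\mathrm{val}+O^*(\bar d)$, and (9) yields

$$\mathrm{cost}\ge\bar d^{\,2}/2-\delta\,\mathrm{val}-O^*(M^{-10}).$$

Together with Step 1, this proves the first claim. An encoder within $\delta$ of the infimum has $\bar d^{\,2}=O^*(M^{-9})$, so the second claim follows from (9). ∎

### D. The Label

It remains to realize such a function $G$ by a label. The choice between passing and rolling comes from a tie at the critical point of the three-state mean-field Potts model [15]. We include the short proof. Let $\kappa=\frac23\ln2$.

**Proposition 5.** *On $\{u\in\mathbb R_+^3:\sum_bu_b=3\}$, the function*
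$$\Psi(u)=\sum_b\big[\varphi(u_b)-\kappa(u_b-1)^2\big]$$
*vanishes at $(1,1,1)$ and at the permutations of $(2,\frac12,\frac12)$. It is at least a positive constant times the squared distance to these four points.*

*Proof.* Minimizers are interior because $\varphi'(0)=-\infty$. At a minimizer, the strictly concave function $\ln u-2\kappa u$ takes the same value at all three coordinates, so two of them agree.

Along $u=(1+2v,1-v,1-v)$, the derivative of $\Psi$ is $2\ln\frac{1+2v}{1-v}-8v\ln2$. It vanishes at $v=0,\frac14,\frac12$. The second derivative, $\frac{6}{(1+2v)(1-v)}-8\ln2$, has at most two zeros, so there are no other critical points. It is negative at $v=\frac14$, and $\Psi=0$ at the other two.

The Hessian is $\mathrm{diag}(1/u_b-2\kappa)$. At both $(1,1,1)$ and $(2,\frac12,\frac12)$ it is positive on $(0,1,-1)$ and $(2,-1,-1)$, with zero cross term. The minima are therefore nondegenerate, and compactness gives the bound. ∎

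**Proposition 6.** *The game is implemented by a function $G(\pi)=\sum_x a_x\varphi(\langle\ell_x,\pi\rangle)$ with $O(T^2)$ terms. All $a_x$ and $\ell_x(y)$ are nonnegative and bounded by a polynomial in $M$.*

*Proof.* **Step 1: construction.** By strong concavity of the logarithm on $[1,2]$,

$$\zeta_t:=3\ln\Big(1+\frac2{N_t}\Big)-\ln\Big(1+\frac3{N_t}\Big)-2\ln\Big(1+\frac3{2N_t}\Big)\ge\frac1{6N^2}.$$

For $m=[i,b]$ and $j>i$, put

$$\alpha_i=2N_iM^2\theta=O^*(M^{-2}),\qquad\alpha_{j,m}=\theta\sigma\Lambda_ik_{j,i,b}/\zeta_j=O^*(M^{-5}).$$

Define

$$S(\pi)=\sum_{m=[i,b]}\Big[\alpha_i\,\varphi\big(M^2+\omega(i,b)+wz_m\big)+\sum_{j>i}\alpha_{j,m}\sum_{b'}\varphi\big(1+\omega(j,b')+wz_m\big)\Big],$$

$$G(\pi)=LC(\omega)+S(\pi)+\sum_{j,b}\Big[(\nu_j-\mu)\,\varphi(\omega(j,b))+2\mu\kappa N_jL\,\varphi\big(L+\omega(j,b)\big)\Big].$$

The numbers $\nu_j=O^*(1)$ are chosen below. Constants are linear forms on the simplex, so every argument of $\varphi$ is a nonnegative linear form in $\pi$. The term $-LH(\omega^{(T)})$ in $LC$ contributes $L\varphi(\omega(y))$ for every value $y$ of $\bar Y$. This outweighs all the negative coefficients, so $G$ has the required form.

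**Step 2: expansion.** Expanding $S$ about $z=1$ with $\omega$ fixed gives

$$S(\pi)=S_0(\omega)+w\sum_m\chi_m(\omega)(z_m-1)+\mathrm{Rem},$$

where

$$\chi_m(\omega)=\alpha_i\varphi'\big(M^2+\omega(i,b)+w\big)+\sum_{j>i}\alpha_{j,m}\sum_{b'}\varphi'\big(1+\omega(j,b')+w\big).$$

The log-sum inequality gives $D(c+wz\|c+w)\le wD(z)$ for $c\ge0$. Hence, for all $\pi$,

$$0\le\mathrm{Rem}\le O^*(M^{-2})\,w\sum_mD(z_m).\tag{10}$$

The function $\chi_m$ is $O^*(M^{-4})$-Lipschitz. The choice of the coefficients $\alpha$ gives

$$\chi_m(\omega^{t,s})-\chi_m(\omega^{t,0})=h_{t,m}(s)+O(M^{-6}).\tag{11}$$

Next put

$$W(\omega)=\sum_{j,b}\big[\varphi(\omega(j,b))-\kappa N_j\,\omega(j,b)^2\big],\qquad V(\omega)=-S_0(\omega)-\sum_{j,b}\nu_j\varphi(\omega(j,b)).$$

The function $S_0$ is $O^*(1)$-Lipschitz and symmetric within each block. Moving from $\omega^{t,0}$ to $\omega^{t,s}$ increases $\sum_b\varphi(\omega(t,b))$ by $r(s)\ln2/N_t$. We can therefore choose $\nu_t=O^*(1)$ so that

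$$V(\omega^{t,s})-V(\omega^{t,0})=v_tr(s)/N_t\quad\text{for all }s.$$

Let $W_t$ be $W$ minus the affine function that equals $W$ at the dead vertices and $W(\omega^{t,0})$ at all other vertices. Define $V_t$ from $V$ in the same way. Both vanish at the dead vertices and are $\frac12$-Hölder with constant $O^*(1)$. On the triangle, $W_t=\Psi(N_t\,\omega(t,\cdot))/N_t$. At $\omega^{t,s}$, we have $V_t=wv_tr(s)$.

On $[0,1]$, the function $2L\varphi(L+u)$ equals $u^2+O(1/L)$ plus an affine function. By (5), we may thus take

$$\begin{aligned}F_t={}&Lg_t+\mu W_t+V_t+w\sum_m\Big[e_tD(z_m)-\big(\chi_m(\omega)-\chi_m(\omega^{t,0})\big)(z_m-1)\Big]\\&-\mathrm{Rem}+e_tw(L-3T)D(z_o)+O^*(\mu/L).\end{aligned}\tag{12}$$

Since $g_t$ and $W_t$ vanish on $Z_t$, property (B) follows from (10) and (11).

**Step 3: property (A).** Let $a$ be a nearest point of $Z_t$ to $\omega$, at distance $d$. Let $s$ be its index, with $s=0$ if $a$ is dead. Let $\omega'$ be a nearest point of $Z_t'$, at distance $d'$. By Propositions 3 and 5,

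$$Lg_t(\omega)+\mu W_t(\omega)\ge\frac{Ld'^2+\mu\,\mathrm{dist}(\omega',Z_t)^2}{O^*(1)}-O^*\big(\mu\sqrt{d'}\big)\ge\frac{\mu d^2}{O^*(1)}-O^*(M^{-10}).$$

The last step uses $d\le d'+\mathrm{dist}(\omega',Z_t)$ and the elementary bound

$$Au^2-B\sqrt u\ge-B^{4/3}A^{-1/3}\qquad(A,B>0,\ u\ge0),\tag{13}$$

together with $\mu^{4/3}L^{-1/3}=M^{-10}$. We also have $V_t(\omega)\ge wv_tr(s)-O^*(\sqrt d)$.

Let $\varepsilon_m=\chi_m(\omega)-\chi_m(\omega^{t,0})-h_{t,m}(s)$, which is always $O^*(M^{-4})$. If $a=\omega^{t,s}$, then $\varepsilon_m=O^*(M^{-6}+M^{-4}d)$. If $a$ is dead, then $w\le d$. In both cases $w\varepsilon_m^2=O^*(M^{-12}+M^{-8}d)$, and (8) gives

$$w\big[M^{-2}D(z_m)-\varepsilon_m(z_m-1)\big]\ge-O^*(M^{-10}+d).$$

Insert these bounds and (10) into (12). For some $\gamma=O^*(M^{-2})$, we obtain

$$F_t\ge\frac{\mu d^2}{O^*(1)}-O^*(\sqrt d)+wJ_t^\gamma(s,z)-O^*(M^{-10}).$$

A second use of (13), with $\mu^{-1/3}=M^{-10}$, proves (A). ∎

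*End of the proof of Theorem 1.* Take $G$ from Proposition 6. Let $B\ge L$ be an integer, polynomial in $M$, with $\sum_xa_x\ell_x(y)\le B$ for all $y$. Put $\tau=M^{-10}B^{-2}$. Define the label by

$$P(X=x\,|\,Y=y)=\tau a_x\ell_x(y),$$

and give the remaining probability to an erasure letter. When $Y$ has law $\pi$, the negative entropy of $X$ is $\tau G(\pi)+O(\tau^2B^2)$ plus an affine function of $\pi$.

Affine functions of $\pi_t$ have the same expectation under every encoder. Hence, with $\lambda_t=\tau Le_t$ and $\beta_t=1$, every encoder satisfies

$$\mathcal L(U^T)=\mathcal L_0+\tau\big(\mathrm{cost}+O^*(M^{-10})\big),\tag{14}$$

where $\mathcal L_0$ does not depend on the encoder. By Proposition 4,

$$\mathcal L^*=\mathcal L_0-\tau\delta\big(\mathrm{val}+O^*(1/M)\big).$$

Choose $M$ polynomial in the size of the game and so large that the last error is below $1/10$. The two cases of Proposition 2 are then separated by at least $0.8\,\tau\delta$, which is inverse polynomial.

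All coefficients and all discarded affine functions are explicit expressions in rationals and their logarithms. So $\mathcal L_0$ and the channel can be computed to polynomially many bits in polynomial time. By (C), rounding the channel has a negligible effect on every encoder. This proves the hardness of Value. ∎

## V. Size of Nearly Optimal Encoders

The region can also be written in *Markov form*, with $Y-U_T-\dots-U_1$ a Markov chain [1, Remark 1]. If each $U_t$ could be kept small, a Blahut-Arimoto type algorithm could store $T$ small transition matrices in place of the joint table. The next theorem rules this out with no complexity assumption.

**Theorem 7.** *For every even $T$ there are a source with $|\mathcal Y|=6T+1$ and $|\mathcal X|=O(T^2)$, weights in $[0,1]$, and $\epsilon\ge T^{-O(1)}$ with the following property. Every encoder in Markov form with $\mathcal L\le\mathcal L^*+\epsilon$ has*
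$$|\mathcal U_{T/2}|\ge\tfrac1{10}(3/2)^{T/2}.$$

*Proof.* Let $T=2n$. Apply Section IV to the game with payoff $\sum_{i\le n}3r_{n+i}\xi_1(s_i)$, and take $\epsilon=\tau\delta/3$. By (4), the expected payoff is $2n-\mathbb E\sum_i\mathrm{pen}_i$, and $\mathrm{val}=2n$.

Put $\mathbf b=(\mathbf 1\{s_i=1\})_{i\le n}$ and $\hat{\mathbf b}=(r_{n+i})_{i\le n}$. Let $\mathcal E$ be the event that the first $n$ rounds are all rolls. By (14), Proposition 4 supplies a strategy with $\mathbb E\sum_i\mathrm{pen}_i\le\frac12$ when $M$ is large. Every nonzero penalty is at least $2$, so

$$Q(\mathcal E,\ \mathbf b=\hat{\mathbf b})\ge\tfrac34-O^*(1/M).$$

In Markov form, $s_t$ is a function of $U_t$. Hence $\mathbf b$ and $\hat{\mathbf b}$ are independent given $U_n$. This remains true under $Q$, which conditions only on an event about $Y$.

Let $\mathcal V$ be the set of values of $\mathbf b$ that have conditional $Q$-probability at least $\frac14$ given some value of $U_n$. Then $|\mathcal V|\le4|\mathcal U_n|$, and conditional independence gives $Q(\mathbf b=\hat{\mathbf b}\notin\mathcal V)\le\frac14$. Under any strategy, a given value of $\mathbf b$ occurs together with $\mathcal E$ with probability at most $(2/3)^n$. Therefore

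$$\tfrac34\le\tfrac14+4|\mathcal U_n|(2/3)^n+O^*(1/M).$$

Choose $M$ so that the last term is below $1/10$. ∎

A large alphabet might still be generated by a small program, such as a stochastic neural network of finite precision. This too fails in general, however the program is trained. Recall that AM is the class of languages with constant-round public-coin proofs, and that PSPACE = AM would collapse the polynomial hierarchy.

**Corollary 8.** *Suppose that every instance of Value has an encoder with $\mathcal L\le\mathcal L^*+\epsilon/2$ that is computed by a randomized Boolean circuit of polynomial size. Then PSPACE = AM.*

*Proof.* Given two sampling circuits whose output entropies differ by at least one bit, there is a constant-round public-coin proof of which entropy is larger [18]. Comparing many independent copies of a circuit with uniform strings therefore certifies its entropy, from both sides, to inverse-polynomial accuracy.

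The prover sends the encoder and estimates of all $H(U^t)$, $H(Y,U^t)$ and $H(X,U^t)$. These variables can be sampled efficiently with negligible error, so the estimates can be certified in parallel. They determine $\mathcal L$ to within $\epsilon/8$. Thus Value is in AM, and Theorem 1 applies. ∎

## VI. Application to Pattern Classification

In [1, Section VI], logarithmic loss is used to bound the classification error at each stage. One could instead optimize the accuracy directly, replacing $I(X;U^t)$ in (1) and (2) by

$$\mathrm{acc}(U^t)=\mathbb E\max_xP(X=x\,|\,U^t).$$

This gives the classical successive refinement region [4], [5], with the distortion matrix $d(y,\hat x)=1-P(X=\hat x\,|\,Y=y)$ at every stage. Indeed, replacing each $U_t$ by the best guess from $U^t$ increases no rate and lowers no accuracy. The problem is now convex in the encoder, and has polynomial size for each fixed $T$. It is nevertheless just as hard.

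**Theorem 9.** *Theorems 1 and 7 hold with $\mathrm{acc}(U^t)$ in place of $I(X;U^t)$. In particular, evaluating the $T$-layer rate-distortion region of a finite source with a single distortion matrix is PSPACE-complete.*

*Proof.* Accuracy, like the optimal expected value of any bounded distortion, is a function of the posterior averaged over $U^t$ and is Lipschitz in total variation. Section III therefore applies unchanged. It remains to implement the game and to establish (14).

**Step 1: implementation.** Let $Z=\bigcup_tZ_t$. For $a=\omega^{t,s}$, put $h_{a,m}=h_{t,m}(s)$ and $v_a=v_tr(s)$. This is well defined because $a(\star)=1/N_t$ determines $t$. For a vertex $a$, put $h_{a,m}=v_a=0$.

Let $\tilde a=(1-L^{-2})a+L^{-2}\,\mathrm{unif}$, and let $C_a$ be the tangent plane to $C$ at $\tilde a$. Define

$$G(\pi)=\max_{a\in Z}\Big\{LC_a(\omega)+w\sum_mh_{a,m}(z_m-1)-wv_a\Big\}.$$

We have

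$$C(\omega)-C_a(\omega)=\sum_j\mathrm{KL}\big(\omega^{(j)}\|\tilde a^{(j)}\big)-\tfrac12D\big(w\|\tilde a(\star)\big).$$

This lies between $\frac12\mathrm{KL}(\omega\|\tilde a)$ and $T\,\mathrm{KL}(\omega\|\tilde a)$. Using Pinsker's inequality for the lower bound, we get

$$L(C-C_a)(\omega)\ge\tfrac L8\|\omega-a\|^2-O(L^{-3}),\qquad L(C-C_a)(a)\le2T/L.\tag{15}$$

By (5), we may take

$$F_t=\min_{a\in Z}\Big\{Lg_t+L(C-C_a)+w\sum_m\big[e_tD(z_m)-h_{a,m}(z_m-1)\big]+wv_a\Big\}+e_tw(L-3T)D(z_o).$$

Choosing $a=\omega$ proves (B). For (A), consider a minimizing $a$. If $a\in Z_t$, then (A) follows directly from (15).

Otherwise $a$ is a vertex that is not yet dead, or a point $\omega^{t',s}$ with $t'\ne t$. In both cases $\mathrm{dist}(a,Z_t')\ge N^{-2}$. By Proposition 3 and (15), the first two terms in the braces sum to at least $L/O^*(1)$. By (8), the others sum to at least $wJ_t^\gamma(0,z)-O^*(1)$ with $\gamma=M^{-2}$. So (A) holds with the point $\omega^{t,0}$.

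**Step 2: the label.** Write $G(\pi)=\max_a\langle\ell_a,\pi\rangle$. Take an integer $B\ge TL$, polynomial in $M$, with all $|\ell_a(y)|\le B$. Set

$$P(X=a\,|\,Y=y)=\frac{2+\ell_a(y)/B}{4|Z|},\qquad a\in Z.$$

Each of these probabilities is at least $1/(4|Z|)$, and their sum is at most $3/4$. Spread the remaining mass evenly over $3|Z|$ further labels. Each receives at most $1/(4|Z|)$, so none is ever a strictly better guess. With $\tau=1/(4|Z|B)$, we obtain

$$\mathrm{acc}(U^t)=\frac1{2|Z|}+\tau\,\mathbb EG(\pi_t).$$

Thus (14) holds with $\lambda_t=\tau Le_t$ and $\beta_t=1$. The proofs of Theorems 1 and 7 now conclude as before. ∎
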